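\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assump}{Assumption}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bL}{\bar\Lambda}

\title{Spike and slab variational Bayes for logistic regression at any signal strength: the critical tail is log-normal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In sparse linear models, the slab of a spike and slab prior should have exponential or heavier tails, and the same advice is given for logistic regression. We show that in logistic regression the critical tail is log-normal. For log-concave designs, a general class of slabs and every sparse truth, we determine the prediction error up to constants and the minimax term $s_0\log p/n$. The result covers the posterior, its mean-field variational Bayes (VB) approximation and the Jaakkola--Jordan surrogate used in practice. A fixed slab $g$ gives the minimax rate uniformly in the signal strength if and only if $\log(1/g(z))=O(\log^2 z)$. With one active feature, Laplace and Gaussian slabs can have squared error $n^{-1/2}$ and $n^{-1/3}$. For slabs that meet the condition, we also find the worst-case estimation error of the VB mean, with its exact dependence on the signal strength $B$, for $B\lesssim n/(s_0\log p)$.
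\end{abstract}

\section{Introduction}

Consider $n$ independent copies of a pair $(x,Y)\in\R^p\times\{0,1\}$ following the logistic model
\begin{equation}\label{model}
P(Y=1\mid x)=p_\theta(x)=\Psi(x^T\theta),\qquad \Psi(z)=1/(1+e^{-z}).
\end{equation}
We take $n\le p$ and a true parameter $\theta_0$ with $s_0$ non-zero entries. The standard deviation $B$ of $x^T\theta_0$ is the \emph{signal strength}. When $B$ is large, the classes are almost separable.

Ray, Szab\'o and Clara \cite{rsc} proved that a mean-field spike and slab approximation to the posterior contracts at rate $\sqrt{s_0\log p/n}$ in this model. Their main practical conclusion is that Laplace slabs should replace Gaussian ones. This advice originates in the normal means model, where exponential or heavier tails give the optimal rate however large the signal is, and Gaussian tails do not \cite{js,cv}.

Tails matter because of large signals, but the theory for \eqref{model} is sharp only for bounded ones. For a Gaussian design, the compatibility constants of \cite{rsc} are at most of order $B^{-3}$. Their results then require $n\gtrsim B^6s_0^2\log p$ and give a rate no better than $B^3\sqrt{s_0\log p/n}$. This leaves open which slabs work in logistic regression, and whether VB can be optimal uniformly in $\theta_0$.

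We answer both questions. Halving a well-fitting parameter of norm $t$ costs only about $n/t$ in log-likelihood. It raises the log prior density by about $\sum_j\nu(|\theta_j|)$, where
\begin{equation}\label{nu}
\nu(z)=-zg'(z)/g(z)
\end{equation}
is the local tail index of the slab $g$. Our main theorem shows that the balance between these two quantities determines the error at every $\theta_0$, from above and from below. It follows that VB is uniformly minimax exactly when $\nu(z)=O(\log z)$, that is, when the slab has log-normal or heavier tails. The only sample size condition is $n\ge s_0\log p$. Laplace slabs miss the optimal rate by a power of $n$.

Our second contribution concerns estimation. For slabs that meet the tail condition and $n\gtrsim Bs_0\log p$, the VB mean has error of order
\[
\sqrt{\frac{Bs_0\log p}{n}}+\sqrt{\frac{B^3}{n}}+\frac{B^2s_0\log p}{n},
\]
and none of the three terms can be removed. The proof uses that the variational family is closed under the dilations $\theta\mapsto t\theta$. This gives an exact identity for the minimizer, which locates its norm more precisely than a bound on the Kullback--Leibler (KL) divergence does.

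\textbf{Related work}. Posterior contraction and Bernstein--von Mises theorems for sparse generalized linear models appear in \cite{atchade,jg,lilu}, and variational approximations are studied in \cite{rs,rsc,tm}. The results on estimation and selection in the logistic model require lower bounds on the curvature of the likelihood, which vanishes as $B\to\infty$. General VB bounds based on prior mass are given in \cite{ar,zg}, and for the Jaakkola--Jordan surrogate in \cite{gbp}. For polynomial tails, our upper bound on the prediction error is close to what those methods yield. For log-normal tails they lose a logarithmic factor, and they give no lower bounds. Comparing prior densities at different points, in place of bounding the prior mass, is an idea from \cite{cv,csv}. For lower bounds on posterior rates in other models see \cite{castillo,cv}. Cauchy priors are recommended under separation on practical grounds in \cite{gelman}.

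The frequentist literature has tracked the dependence on $B$ closely. The rate for the direction of $\theta_0$ under Gaussian design was identified, up to logarithms, in \cite{hm}, and attained for sparse vectors in \cite{mm}. Likelihood methods without sparsity are analysed in \cite{kvdg,clm}. Closest to our estimation result is the work of Chen and Mazumdar \cite{cm}, for Gaussian design without sparsity. They obtain the minimax rate, and a bound for the maximum likelihood estimator with the same three-term shape up to logarithms. Treating norm and direction separately, as we do, is common to these papers.

\textbf{Organization}. Section \ref{sec:setup} describes the priors, approximations and designs. Section \ref{sec:results} states the results and Section \ref{sec:disc} discusses them. Section \ref{sec:proofs} derives the results from six lemmas, whose proofs are completed in Section \ref{sec:tech}.

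\section{Problem setup}\label{sec:setup}

\textbf{Notation}. Put $y_i=2Y_i-1$ and $l(z)=\log(1+e^{-z})$. The negative log-likelihood is $L_n(\theta)=\sum_{i\le n}l(y_ix_i^T\theta)$. We write $S_\theta$ for the support of $\theta$, $P_\theta$ for the law of $(x,Y)$, and $E_Q$ for expectation over $\theta\sim Q$ with the data fixed. With $\Sigma=Exx^T$, let $\|\theta\|^2=\theta^T\Sigma\theta$. Orthogonality refers to this norm. The data are drawn from $P_{\theta_0}$ with $\theta_0\ne0$, and
\[
s_0=|S_{\theta_0}|,\qquad k=s_0\log p,\qquad B=\|\theta_0\|,\qquad u=\theta_0/B.
\]
We assume $p\ge3$ and $k\le n\le p$. The prediction and direction errors are
\[
\rho(\theta)^2=E_x\{p_\theta(x)-p_{\theta_0}(x)\}^2,\qquad \alpha(\theta)=\big\|\theta/\|\theta\|-u\big\|,
\]
with the convention $0/\|0\|=0$. The positive constants $c,C$ may change from line to line. They depend only on the slab $g$ and the constants $A_1,\dots,A_4,K$ below, and never on $\theta_0$.

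\subsection{Model selection priors and variational approximations}

As in \cite{rsc}, the prior $\Pi$ draws a size $s\sim\pi_p$ and then a uniformly distributed support of that size, where
\begin{equation}\label{prior}
A_1p^{-A_3}\pi_p(s-1)\le\pi_p(s)\le A_2p^{-A_4}\pi_p(s-1),\qquad s=1,\dots,p,
\end{equation}
for some $A_1,\dots,A_4>0$. The non-zero coefficients are independent with density $\lambda g(\lambda\,\cdot)$.

\begin{assump}\label{a:slab}
The density $g$ is positive, continuous and symmetric, and is continuously differentiable on $(0,\infty)$. On $(0,\infty)$, the function $\nu$ in \eqref{nu} is non-negative and non-decreasing, and $\nu(2z)\le D\nu(z)$ for some $D$. We set $\nu(0)=0$.
\end{assump}

This covers Gaussian, Laplace, stretched exponential and Student slabs, as well as $g(z)\propto\exp\{-\log^a(1+|z|)\}$ for $a>1$.

The variational family is
\[
\Q=\Big\{\textstyle\prod_{j=1}^p\big[\gamma_jN(\mu_j,\sigma_j^2)+(1-\gamma_j)\delta_0\big]:\ \gamma_j\in[0,1],\ \mu_j\in\R,\ \sigma_j>0\Big\}.
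\]
Up to an additive constant, $\KL(Q\|\Pi(\cdot\mid\text{data}))$ equals
\[
F(Q)=E_QL_n(\theta)+\KL(Q\|\Pi).
\]
The VB posterior $Q^*$ minimizes $F$ over $\Q$. The algorithm of \cite{rsc} works with the bound of Jaakkola and Jordan \cite{jj}. Once the free parameters of that bound are optimized, the objective is $F+J$, where
\[
J(Q)=\sum_{i=1}^n\Big[G\big(\{E_Q(x_i^T\theta)^2\}^{1/2}\big)-E_QG(x_i^T\theta)\Big],\qquad G(z)=\log\{2\cosh(z/2)\}.
\]
We have $J\ge0$ because $v\mapsto G(\sqrt v)$ is concave. Let $Q^J$ minimize $F+J$ over $\Q$. We call any distribution $Q$ on $\R^p$ a \emph{near-minimizer} if
\[
F(Q)\le\inf_{\Q}(F+J)+k.
\]
The exact posterior, $Q^*$ and $Q^J$ are all near-minimizers.

\subsection{Design assumptions}

\begin{assump}\label{a:design}
The vector $x$ has a centered log-concave density, with $\Sigma_{jj}=1$ and $(\Sigma^{-1})_{jj}\le K^2$ for all $j$.
\end{assump}

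The last condition bounds the variance inflation factors. By Cauchy--Schwarz it gives
\begin{equation}\label{vif}
\|h\|_\infty\le K\|h\|,\qquad h\in\R^p.
\end{equation}
The largest eigenvalue of $\Sigma$ is unrestricted, and the assumption does not involve $\theta_0$. Condition \eqref{prior} and Assumptions \ref{a:slab}--\ref{a:design} are in force throughout.

\section{Main results}\label{sec:results}

The strength with which the prior shrinks the point $tu$ is measured by
\[
V(t)=\sum_{j=1}^p\nu(\lambda t|u_j|).
\]
Let the \emph{saturation level} $b$ be the unique solution of $bV(b)=n$, and set
\begin{equation}\label{tau}
t_*=\min(B,b),\qquad \tau^2=t_*V(t_*)^2/n^2.
\end{equation}
Thus $\tau^2$ increases with $B$ until $B=b$, and equals $1/b$ from then on.

\begin{theorem}\label{thm:main}
Let $1/p\le\lambda\le1$. With probability at least $1-Ce^{-k}$, every near-minimizer $Q$ satisfies
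\begin{equation}\label{upper}
E_Q\rho(\theta)^2+\frac{\log p}{n}E_Q|S_\theta|\le C\Big(\frac kn+\tau^2\Big).
\end{equation}
If $\tau^2\ge Ck/n$, then on the same event every near-minimizer also satisfies
\begin{equation}\label{lower}
Q\big(\rho(\theta)\ge c\tau\big)\ge c.
\end{equation}
\end{theorem}

So $\tau$ is the exact order of the error whenever it exceeds the minimax rate by a large enough constant. By Jensen's inequality, \eqref{upper} also bounds the error of the predictive mean $E_Qp_\theta$. For $\Sigma=I_p$, formula \eqref{tau} gives the following values.

\begin{center}
\begin{tabular}{ll}
\toprule
Slab & $\tau^2$\\
\midrule
Gaussian, $\lambda=1$ & $\min\{B^5/n^2,\ n^{-1/3}\}$\\
Laplace & $\min\{\lambda^2\|u\|_1^2B^3/n^2,\ (\lambda\|u\|_1/n)^{1/2}\}$\\
$\exp\{-\log^a(1+|z|)\}$, $\lambda=1$ & $\asymp(\log n)^{a-1}/n$ for $s_0=1$, $B\ge n$\\
Student or Cauchy & $\le Cs_0/n$\\
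\bottomrule
\end{tabular}
\end{center}

\begin{remark}
Within this range of $\lambda$, a Laplace slab is optimal for all $\theta_0$ only if it is nearly flat, with $\lambda\lesssim(\log p)^2/n$. The proof also covers $1<\lambda\le p$, provided $k$ is increased by $s_0\log\{g(0)/g(\lambda)\}$ and remains at most $n$. Take the order $\lambda\asymp\sqrt{n\log p}$ assumed in the theory of \cite{rsc}, with $\log p=o(n)$. A single strong feature then gives squared error of order $(\log p/n)^{1/4}$.
\end{remark}

We can now characterize the fixed slabs that work at every signal strength. The condition is
\begin{equation}\label{LN}
\log\{1/g(z)\}=O(\log^2z)\qquad\text{as }z\to\infty.
\end{equation}

\begin{corollary}\label{cor}
Let $\lambda=1$.
\begin{enumerate}
\item[(i)] Suppose \eqref{LN} holds. For every $\theta_0$, with probability at least $1-Cp^{-s_0}$, every near-minimizer satisfies $E_Q\rho^2\le Cs_0\log p/n$ and $E_Q|S_\theta|\le Cs_0$.
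\item[(ii)] Suppose \eqref{LN} fails, and let $\theta_0=ne_1$. There are $M_n\to\infty$ and a subsequence $n=p\to\infty$ along which, with probability tending to one, every near-minimizer satisfies $Q(\rho^2\ge M_n\log p/n)\ge c$.
\end{enumerate}
\end{corollary}

We next consider recovery of the parameter.

\begin{theorem}\label{thm:est}
Let $\lambda=1$ and $B\ge1$, and suppose \eqref{LN} holds.
\begin{enumerate}
\item[(i)] With probability at least $1-Ce^{-k}$, every near-minimizer satisfies
\[
E_Q\alpha(\theta)\le C\Big(\sqrt{\frac{k}{nB}}+\frac kn\Big),\qquad
E_Q\min\Big\{1,\frac{\|\theta-\theta_0\|^2}{B^2}\Big\}\le C\frac{Bk}{n}.
\]
\item[(ii)] Let $Bk\le cn$, and let $\hat\theta$ be the mean of $Q^*$ or of $Q^J$. For $\delta\in(0,1)$, with probability at least $1-\delta-Ce^{-k}$,
\[
\|\hat\theta-\theta_0\|\le C\Big(\sqrt{\frac{Bk}{n}}+\sqrt{\frac{B^3}{\delta n}}+\frac{B^2k}{n}\Big).
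\]
\end{enumerate}
\end{theorem}

Up to logarithms, the direction rate is that of \cite{hm,mm}. The procedure attains it without knowing $s_0$, $B$ or the law of $x$. The next result shows that Corollary \ref{cor}(i) and Theorem \ref{thm:est}(ii) are sharp.

\begin{theorem}\label{thm:sharp}
Let $x\sim N(0,I_p)$, $C\le s\le p^{1/3}$, $k=s\log p$, $B\ge1$ and $Bk\le cn$. Put $\Theta=\{\theta:|S_\theta|\le s,\ B\le\|\theta\|\le2B\}$. Each of the following bounds holds with probability at least $1/4$ for some $\theta_0\in\Theta$, which may depend on the estimator.
\begin{enumerate}
\item[(i)] Any estimator of $p_{\theta_0}$ has squared $L^2$ error at least $ck/n$. Any estimator of $\theta_0$ has error at least $c(\sqrt{Bk/n}+\sqrt{B^3/n})$.
\item[(ii)] The means in Theorem \ref{thm:est}(ii) have error at least $c(\sqrt{Bk/n}+\sqrt{B^3/n}+B^2k/n)$.
\end{enumerate}
\end{theorem}

The VB mean is therefore minimax when $B^3k\lesssim n$ or $Bk^2\lesssim n$. The third term comes from coefficients that are too small to detect. Omitting them attenuates the remaining ones, a familiar effect in logistic regression \cite{gail}.

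One might hope that light tails only rescale $\theta$ and leave the classifier intact. This is not so for classifiers drawn from $Q^*$.

\begin{proposition}\label{prop}
Let $x\sim N(0,I_p)$, $n=p\to\infty$, $\lambda=1$ and $\theta_0=n(e_1+e_2)$. Put $\kappa=3/4$ for the Laplace slab and $\kappa=2/3$ for the Gaussian slab. With probability tending to one,
\[
Q^*\big(\alpha(\theta)\ge cn^{-\kappa}/\sqrt{\log n}\big)\ge1/4.
\]
\end{proposition}

Under \eqref{LN}, the direction error in the same example is $O(\log n/n)$.

\section{Discussion}\label{sec:disc}

In logistic regression, a slab should be judged by how it responds to a dilation of the parameter. This moves the critical tail from exponential to log-normal. The same bounds hold for the posterior, for mean-field VB and for the Jaakkola--Jordan surrogate, so the loss in prediction is due to the prior. In practice, Student and Cauchy slabs satisfy \eqref{LN} and need no rescaling with $n$.

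Our results concern minimizers and near-minimizers, and we do not prove that coordinate ascent finds one. The model is well specified and has no intercept. The design puts mass near the decision boundary, and designs with a margin may have a different critical tail. Finally, Theorem \ref{thm:sharp}(ii) is a statement about VB. We do not claim that its third term is unavoidable for other estimators.

\section{Proofs}\label{sec:proofs}

We allow $1/p\le\lambda\le p$ and define
\[
\Lambda(z)=\log\frac{g(0)}{g(\lambda z)}=\int_0^{|z|}\nu(\lambda v)\frac{dv}v.
\]
From now on $k$ may be any number with $s_0\log p\le k\le n$ and $s_0\Lambda(1)\le Ck$. ``With high probability'' means with probability at least $1-Ce^{-k}$. Write $\Delta_n(\theta)=L_n(\theta)-L_n(\theta_0)$.

We first split the prior into a nearly flat part and a shrinkage penalty. By the doubling condition, $\nu$ grows at most polynomially. Since $g$ is integrable, $\nu(z_0)>1$ for some $z_0$. Let $T=\max(K,z_0)p$ and
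\[
\bL(\theta)=\sum_{j\in S_{\theta_0}}\Lambda(|\theta_j|\wedge T),\qquad d\Pi_0=Z_0^{-1}e^{\bL}\,d\Pi,
\]
where $Z_0\ge1$ is the normalizing constant. For $z\ge T$ we have $e^{\Lambda(T)-\Lambda(z)}\le(T/z)^{\nu(z_0)}$, so
\[
\int\lambda g(\lambda z)e^{\Lambda(|z|\wedge T)}dz\le C\lambda T\le Cp^2.
\]
Condition \eqref{prior} gives $\pi_p(0)\ge c$ and $\sum_s\pi_p(s)p^{A_4s/2}\le C$. Hence
\begin{equation}\label{Z}
Z_0\le e^{Ck},\qquad\int p^{A_4|S_\theta|/2}\,d\Pi_0\le e^{Ck}.
\end{equation}
With $F_0(Q)=E_Q\Delta_n+\KL(Q\|\Pi_0)$, the objective decomposes as
\begin{equation}\label{split}
F(Q)-L_n(\theta_0)=F_0(Q)+E_Q\bL-\log Z_0.
\end{equation}

The first lemma is standard. It follows from Markov's inequality and the duality formula $E_Q\psi\le\KL(Q\|\Pi_0)+\log\int e^\psi d\Pi_0$ (\cite{blm}, Corollary 4.15).

\begin{lemma}\label{l:dv}
Let $\psi$ be a function of $\theta$ and the data with $\int Ee^{\psi(\theta)}d\Pi_0(\theta)\le e^{Ck}$. With high probability, $E_Q\psi\le\KL(Q\|\Pi_0)+(C+1)k$ for all $Q$.
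\end{lemma}

For $h=r\theta_0+w$ with $w\perp\theta_0$, define the Hilbert norm $|h|_*=(r^2+\|w\|^2)^{1/2}$. We write $r=r(\theta)$ and $w=w(\theta)$ for the components of $\theta-\theta_0$, and put $d=d(\theta)=|\theta-\theta_0|_*$.

\begin{lemma}\label{l:geo}
Let $B\ge1$. Then:
\begin{enumerate}
\item[(a)] $\min(1,d^2)\le CB\rho^2$ for all $\theta$.
\item[(b)] If $d\le1/2$, then $\|\theta\|\ge(1-d)B$, $\alpha\le2d/B$ and $\KL(P_\theta\|P_{\theta_0})\le Cd^2/B$.
\item[(c)] If $d>1/2$, then $\alpha+(1+\|\theta\|)^{-1}\le C\rho^2$.
\end{enumerate}
\end{lemma}

The next three lemmas control the terms of \eqref{split}.

\begin{lemma}\label{l:coer}
There is a constant $C_0$ such that, with high probability, all $Q$ with $F(Q)<\infty$ satisfy
\[
\mathcal M(Q):=nE_Q\rho^2+E_Q|S_\theta|\log p+E_Q|\Delta_n|+\KL(Q\|\Pi_0)\le C\{F_0(Q)+C_0k\}.
\]
In particular, $F_0(Q)\ge-C_0k$.
\end{lemma}

\begin{lemma}\label{l:comp}
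There is a constant $C_1$ such that for each $0<t\le\min(B,n)$, with high probability,
\[
\inf_\Q(F+J)-L_n(\theta_0)\le\bL(tu)+C_1n(t^{-1/2}-B^{-1/2})^2+Ck.
\]
\end{lemma}

\begin{lemma}\label{l:lip}
For all $0<t\le\min(B,n)$ and $\theta\in\R^p$,
\[
\bL(tu)-\bL(\theta)\le Ck+CV(t)\sqrt t\,\rho(\theta).
\]
\end{lemma}

Lemma \ref{l:lip} is used for both halves of Theorem \ref{thm:main}. It says that the penalty can be lowered only by paying in prediction error. The last lemma involves the derivative of $L_n$ along dilations,
\[
R_n(\theta)=\frac{d}{dt}L_n(t\theta)\Big|_{t=1}=\sum_{i=1}^n\phi(y_ix_i^T\theta),\qquad\phi(z)=-z\Psi(-z).
\]

\begin{lemma}\label{l:mean}
Suppose $\lambda=1$, \eqref{LN} holds, $B\ge1$ and $Bk\le cn$. With high probability, the mean $\hat\theta$ of $Q^*$ or $Q^J$ satisfies
\[
\|\hat\theta-\theta_0\|\le C\Big(\sqrt{\frac{Bk}n}+\frac{B^2}n\{k+|R_n(\theta_0)|\}\Big).
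\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $0<t'\le t\le\min(B,n)$. By \eqref{vif}, $t\|u\|_\infty\le T$, so
\[
\bL(tu)-\bL(t'u)=\int_{t'}^tV(v)\frac{dv}v\ge V(t')\log(t/t').
\]
Combine this with \eqref{Z}, \eqref{split}, Lemma \ref{l:comp} at $t'$ and Lemma \ref{l:lip} at $t$. With high probability, every near-minimizer satisfies
\begin{equation}\label{master}
F_0(Q)+V(t')\log(t/t')\le C_1n(t'^{-1/2}-B^{-1/2})^2+CV(t)\sqrt t\,E_Q\rho+Ck.
\end{equation}

For the upper bound, take $t=t'=\min(t_*,n)$. The first term on the right vanishes if $t=B$. Otherwise it is at most $C_1n/t\le C_1\max(n\tau^2,1)$. Also $V(t)\sqrt t\le n\tau$. Lemma \ref{l:coer} gives
\[
\mathcal M(Q)\le C(k+n\tau^2)+C\{n\tau^2\mathcal M(Q)\}^{1/2}.
\]
Therefore
\begin{equation}\label{M}
\mathcal M(Q)\le C(k+n\tau^2),
\end{equation}
which proves \eqref{upper}.

For the lower bound, let $M=e^{C_1+1}$ and suppose that $n\tau^2/k$ exceeds a large constant. Since $t_*V(t_*)\le n$, we have $\tau^2\le1/t_*$, and hence $Mt_*\le n$. Denote by
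\[
\mathcal G=V(t')\log(t/t')-C_1n(t'^{-1/2}-B^{-1/2})^2
\]
the gain from shrinking. We choose $t$ and $t'$ as follows.
\begin{itemize}
\item If $B\ge Mb$, take $t'=b$ and $t=Mb$. Then $\mathcal G\ge n/b=n\tau^2$.
\item If $B<Mb$, take $t=B$ and $t'=(1-\eta)B$, where $\eta=c_1t_*V(t_*)/n\le c_1\le1/2$. For small $c_1$,
\[
\mathcal G\ge\eta V(t_*)/D-C_1n\eta^2/t_*=(c_1/D-C_1c_1^2)\,n\tau^2\ge cn\tau^2.
\]
\end{itemize}
In both cases $t\le Mt_*$, so $V(t)\sqrt t\le Cn\tau$ by doubling. Using $F_0(Q)\ge-C_0k$ in \eqref{master} gives
\[
cn\tau^2\le Cn\tau E_Q\rho+Ck,
\]
and so $E_Q\rho\ge c\tau$. Since $E_Q\rho^2\le C\tau^2$ by \eqref{upper}, the Paley--Zygmund inequality yields \eqref{lower}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
For $z>1$, monotonicity of $\nu$ gives $\nu(z)\log z\le\Lambda(z^2)$ and $\Lambda(z)\le\Lambda(1)+\nu(z)\log z$. So \eqref{LN} is equivalent to $\nu(z)\le C\log(2+z)$.

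(i) We have $n\tau^2\le\min\{V(t_*),n/t_*\}$. If $t_*\le n$, then $V(t_*)\le s_0\nu(Kn)\le Ck$. Otherwise $n/t_*\le1$. Thus $n\tau^2\le Ck$, and \eqref{upper} applies.

(ii) Choose $z_m\to\infty$ with $\nu(z_m)/\log z_m\to\infty$, and put $n=p=\lceil z_m\nu(z_m)\rceil$. Then $\log n\le C\log z_m$. For $\theta_0=ne_1$ we have $V=\nu$, and $z_m\le b\le n=B$ for large $m$. Hence $n\tau^2=\nu(b)\ge\nu(z_m)$. So $n\tau^2/\log p\to\infty$, and \eqref{lower} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:est}]
Lemma \ref{l:geo} gives $\alpha\le C(\rho/\sqrt B+\rho^2)$. Also $\|\theta-\theta_0\|\le Bd$. Part (i) follows from these bounds, Lemma \ref{l:geo}(a) and Corollary \ref{cor}(i).

With $A=x^T\theta_0$ we have $\phi(yA)=-A\{Y-\Psi(A)\}$. So $R_n(\theta_0)$ is centered, with variance $nE[A^2\Psi'(A)]$. This is at most $Cn/B$, because $A$ has density at most $C/B$. Part (ii) follows from Lemma \ref{l:mean} and Chebyshev's inequality.
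\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Put $N=n/B$, $\eps^2=k/N$ and $\beta^2=c_2\eps^2$, with $c_2$ small. Let $\mathcal W$ be the set of vectors $w\perp e_1$ that have $s-1$ entries equal to $\beta/\sqrt{s-1}$ and all other entries zero.

(i) The sparse Varshamov--Gilbert bound gives $e^{ck}$ elements of $\mathcal W$ at mutual distance at least $c\beta$. By Lemma \ref{l:geo}(b),
\[
n\KL(P_{Be_1+w}\|P_{Be_1})\le Cc_2k.
\]
The component of $w'-w$ orthogonal to $Be_1+w$ has norm at least $\|w'-w\|/2$. By Lemma \ref{l:geo}(a), the regression functions are therefore $c\beta/\sqrt B$-separated in $L^2$. Fano's lemma \cite{tsy} gives the bounds $ck/n$ and $c\sqrt{Bk/n}$. The two-point method applied to $Be_1$ and $B(1+cN^{-1/2})e_1$, again with Lemma \ref{l:geo}(b), gives $c\sqrt{B^3/n}$.

(ii) By (i), we may assume that $B\eps^2\ge M(\eps+B/\sqrt N)$ for a large constant $M$. Put $\theta_w=\frac32Be_1+w$ and $a=\frac32Bx^Te_1$. Let $\bar P$ be the law under which
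\[
P(Y=1\mid x)=\bar p(a):=E\Psi(a+\beta Z),\qquad Z\sim N(0,1).
\]

We first show that $w$ cannot be detected, by a second moment calculation as in \cite{itv}. For $w,w'\in\mathcal W$,
\[
\int\frac{dP_{\theta_w}dP_{\theta_{w'}}}{d\bar P}=1+E\frac{\mathrm{Cov}(p_{\theta_w},p_{\theta_{w'}}\mid a)}{\bar p(1-\bar p)}.
\]
By Mehler's formula, the covariance lies between $0$ and $|S_w\cap S_{w'}|(s-1)^{-1}\mathrm{Var}(p_{\theta_w}\mid a)$. Since $\log\Psi'$ is $1$-Lipschitz, this variance is at most $C\beta^2\Psi'(a)^2$, while $\bar p(1-\bar p)\ge c\Psi'(a)$. The $n$th power of the last display is thus at most $p^{Cc_2|S_w\cap S_{w'}|}$. For uniform $w,w'$ the overlap is hypergeometric, and comparison with the binomial gives
\[
1+\chi^2\big(E_wP_{\theta_w}^n\,\big\|\,\bar P^n\big)\le\Big(1+\frac{sp^{Cc_2}}{p-1}\Big)^s.
\]
Fix $c_2$ with $Cc_2\le1/6$. As $p\ge s^3$ is large, the two laws are within total variation distance $1/4$.

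Next we locate $\hat\theta$ under $\bar P$. Define
\[
\varkappa=-\frac{E[a\Psi''(a)]}{2E[a^2\Psi'(a)]},\qquad\theta^\circ=\tfrac32B(1-\varkappa\beta^2)e_1.
\]
Since $a\Psi''(a)\le0$, both expectations have order $1/B$, and $c\le\varkappa\le C$. Taylor expansion gives
\[
\bar p-p_{\theta^\circ}=\beta^2\{\Psi''(a)/2+\varkappa a\Psi'(a)\}+O(\beta^4e^{-3|a|/4}).
\]
Hence $\chi^2(\bar P\|P_{\theta^\circ})\le C\beta^4/B$. Under $\bar P$, the variable $\phi(yx^T\theta^\circ)$ has second moment at most $C/B$. Its mean is $E[x^T\theta^\circ(p_{\theta^\circ}-\bar p)]$, which is $O(\beta^4/B)$ by the choice of $\varkappa$. So $|R_n(\theta^\circ)|\le C(\sqrt N+N\beta^4)$ with $\bar P^n$-probability at least $7/8$.

Apply Lemma \ref{l:mean} to the $1$-sparse truth $\theta^\circ$, with $k'=\log p+C_2N\beta^4$ in place of $k$. Its exceptional event has $P_{\theta^\circ}^n$-probability at most $Ce^{-k'}$. By Cauchy--Schwarz and the $\chi^2$ bound, that event has $\bar P^n$-probability at most $Cp^{-1/2}$ if $C_2$ is large. Since $k'\le k(1/s+C\eps^2)\le k$, with $\bar P^n$-probability at least $3/4$,
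\[
\|\hat\theta-\theta^\circ\|\le C\{\eps+B/\sqrt N+B\eps^2(1/s+\eps^2)\}\le CB\eps^2(1/M+1/s+\eps^2).
\]
This event therefore has probability at least $1/2$ under some $P^n_{\theta_w}$. But $\|\theta_w-\theta^\circ\|\ge\varkappa c_2B\eps^2$ for every $w$. Taking $M$ and $s$ large and $\eps$ small completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop}]
Write $\Lambda(z)=|z|^q/q$ with $q\in\{1,2\}$. Then $b\asymp n^{1/(q+1)}$ and $n\tau^2=n/b\asymp b^q$. All statements below hold with probability tending to one. Since $EL_n(\theta_0)\le Cn/B\le C$, \eqref{M} gives $E_{Q^*}L_n\le Cn/b$. By \eqref{split} and Lemmas \ref{l:coer} and \ref{l:comp} with $t=b$, we have $E_{Q^*}\bL\le Cb^q$. Hence $Q^*(|\theta_1|>Cb)\le1/8$.

If $\gamma_2<1/2$, the claim holds because $\theta_2=0$ implies $\alpha\ge1/2$. Otherwise, stationarity of $F$ in $\sigma_2$ and Gaussian integration by parts give
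\[
1\le\sigma_2^2\,E_{Q^*}\Big[\sum_i\Psi'(x_i^T\theta)x_{i2}^2\,\Big|\,\theta_2\ne0\Big]+\sigma_2^q.
\]
As $\Psi'(z)\le l(\pm z)$ and $\max_ix_{i2}^2\le C\log n$, this forces $\sigma_2^2\ge cb/(n\log n)$. With $Q^*$-probability at least $1/4$, both $|\theta_1-\theta_2|\ge\sigma_2/8$ and $|\theta_1|\le Cb$. On that event either $\alpha\ge1/2$, or $\|\theta\|\le5|\theta_1|$ and
\[
\alpha\ge\frac{|\theta_1-\theta_2|}{\sqrt2\,\|\theta\|}\ge c(nb\log n)^{-1/2}.\qedhere
\]
\end{proof}

\section{Technical results and proofs}\label{sec:tech}

\subsection{Geometry of the model and the prior}

Every centered isotropic log-concave density $f$ on $\R^2$ satisfies
\[
c_0\,1\{|z|\le c_0\}\le f(z)\le c_0^{-1}e^{-c_0|z|}
\]
for a universal $c_0\in(0,1)$; see \cite{lv,klt}. Given $h=r\theta_0+w$, put $A=x^T\theta_0$ and $U=x^Tw/\|w\|$. If $w=0$, use any unit vector orthogonal to $\theta_0$ to define $U$. Then $x^Th=rA+\|w\|U$, and $(A/B,U)$ has such a density $f$. For $B\ge1$, the density of $(A,U)$ at $(a,v)$ thus lies between
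\begin{equation}\label{dens}
c_0B^{-1}1\{a^2+v^2\le c_0^2\}\qquad\text{and}\qquad c_0^{-1}B^{-1}e^{-c_0|v|}.
\end{equation}
Integrating over a fixed fraction of the disc gives
\begin{equation}\label{small}
P\big(|A|\le1,\ |x^Th|\ge c_0|h|_*/2\big)\ge c/B.
\end{equation}

\begin{proof}[Proof of Lemma \ref{l:geo}]
Let $\xi=x^T(\theta-\theta_0)$. For $|A|\le1$ we have $|\Psi(A+\xi)-\Psi(A)|\ge c\min(1,|\xi|)$, so (a) follows from \eqref{small}.

For (b), note that $\|\theta\|\ge(1+r)B$, and that $\alpha$ is at most the tangent $\|w\|/\{(1+r)B\}$ of the angle between $\theta$ and $\theta_0$. Moreover, for $d\le1/2$ and $t\in[0,1]$,
\begin{equation}\label{env}
|\xi|\le d(|A|+|U|),\qquad\mathrm{sign}(A)(A+t\xi)\ge(|A|-|U|)/2.
\end{equation}
Since $\Psi'(z)\le e^{-|z|}$, Taylor's theorem and \eqref{dens} give
\[
\KL(P_\theta\|P_{\theta_0})\le d^2E\big[(|A|+|U|)^2e^{-(|A|-|U|)_+/2}\big]\le Cd^2/B.
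\]

For (c), the lower bound on $f$ shows that the event $\{|x^T\theta|\le1\}\cup\{Ax^T\theta<0\}$ has probability at least $c\{(1+\|\theta\|)^{-1}+\alpha\}$. On this event, either $|A|\le2$ or $|p_\theta-p_{\theta_0}|\ge\Psi(2)-\Psi(1)$. Its probability is therefore at most $C/B+C\rho^2$. Finally, $1/B\le C\rho^2$ by (a).
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:lip}]
If $B<1$, then $\bL(tu)\le s_0\Lambda(K)\le Cs_0\Lambda(1)\le Ck$ by doubling, and $\bL\ge0$. So let $B\ge1$. For $z=t|u_j|\le T$, monotonicity of $\nu$ gives
\[
\Lambda(z)-\Lambda(|\theta_j|\wedge T)\le\Lambda(1)+\nu(\lambda z)\log_+\frac z{1\vee|\theta_j|}.
\]
Applying \eqref{vif} to $\theta/\|\theta\|$ and to $u-\theta/\|\theta\|$, we get
\[
\frac z{1\vee|\theta_j|}\le t\min(K,\|\theta\|^{-1})+Kt\alpha.
\]
If $d\le1/2$, Lemma \ref{l:geo}(a,b) bounds the right side by $(t/B)(1+Cd)\le1+C\sqrt t\rho$. If $d>1/2$, Lemma \ref{l:geo}(c) bounds it by $Ct\rho^2$. In both cases its $\log_+$ is at most $C\sqrt t\rho$. Summing over $j\in S_{\theta_0}$ proves the lemma.
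\end{proof}

\subsection{Bounds on the variational objective}

\begin{proof}[Proof of Lemma \ref{l:coer}]
Since $Ee^{-\Delta_n(\theta)}=1$, \eqref{Z} allows us to apply Lemma \ref{l:dv} to $\psi=-\Delta_n+\frac12A_4|S_\theta|\log p$. For a suitable $C_0$ this gives
\begin{equation}\label{dim}
k+\tfrac12A_4E_Q|S_\theta|\log p\le F_0(Q)+C_0k=:\tilde F.
\end{equation}

Next we bound the likelihood ratio uniformly; see \cite{cpz} for sharper bounds of this kind. Fix the design and a set $S$ of size $m$. The vector $(m_i)_{i\le n}=(\lceil np_\theta(x_i)\rceil)_{i\le n}$ is determined by which of $n(n-1)$ affine functions of $\theta$ are positive. It therefore takes at most $(n^2+1)^m$ values as $\theta$ ranges over the vectors supported in $S$. For each value, the likelihood of a label sequence is at most
\[
\prod_i(m_i/n)^{Y_i}\{1-(m_i-1)/n\}^{1-Y_i}.
\]
The sum of this bound over all label sequences is $(1+1/n)^n\le e$. Consequently
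\[
E\sup_\theta p^{-5|S_\theta|}e^{-\Delta_n(\theta)}\le e\sum_{m\ge0}p^m(n^2+1)^mp^{-5m}\le2e.
\]
With high probability, $\Delta_n(\theta)\ge-5|S_\theta|\log p-k$ for all $\theta$. By \eqref{dim}, $E_Q(\Delta_n)_-\le C\tilde F$, and so
\[
E_Q|\Delta_n|+\KL(Q\|\Pi_0)=F_0(Q)+2E_Q(\Delta_n)_-\le C\tilde F.
\]

Finally, $\int(\sqrt{dP_\theta}-\sqrt{dP_{\theta_0}})^2\ge\rho^2$, so $Ee^{-\Delta_n/2}\le e^{-n\rho^2/2}$. Lemma \ref{l:dv} with $\psi=(n\rho^2-\Delta_n)/2$ gives $nE_Q\rho^2\le C\tilde F$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:comp}]
The Fisher information of the path $v\mapsto P_{vu}$ is $E[\Psi'(vx^Tu)(x^Tu)^2]\le Cv^{-3}$. Integrating its square root bounds the Hellinger distance between $P_{tu}$ and $P_{\theta_0}$ by $C(t^{-1/2}-B^{-1/2})$. Since $t\le B$, we have $dP_{\theta_0}/dP_{tu}\le2$. So $\chi^2(P_{\theta_0}\|P_{tu})$ is at most six times the squared Hellinger distance. As $Ee^{\Delta_n(tu)}=\{1+\chi^2(P_{\theta_0}\|P_{tu})\}^n$, with high probability
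\[
\Delta_n(tu)\le C_1n(t^{-1/2}-B^{-1/2})^2+k.
\]

Take $Q'\in\Q$ with $\gamma_j=1\{j\in S_{\theta_0}\}$, $\mu=tu$ and $\sigma_j=\sigma=p^{-C_3}$, where $C_3$ is large. With high probability $\max_{i,j}|x_{ij}|\le Cp$, because the coordinates have exponential tails and $k\le p$. Since $l(z)=G(z)-z/2$ and $G$ is even and $\frac12$-Lipschitz,
\[
E_{Q'}L_n+J(Q')\le L_n(tu)+\sigma\sum_i\|x_i\|_2\le L_n(tu)+1.
\]
By \eqref{prior}, the support $S_{\theta_0}$ has prior probability at least $e^{-Ck}$. With $Z\sim N(0,1)$, it follows that
\[
\KL(Q'\|\Pi)\le Ck+s_0\log\frac1{\sigma\lambda g(0)}+\sum_{j\in S_{\theta_0}}E\Lambda(t|u_j|+\sigma|Z|).
\]
For $z,v\ge0$ we have $\Lambda(z+v)\le\Lambda(z)+\Lambda(1)+v\,\nu(\lambda(z+v))$. As $\nu$ grows at most polynomially, the last display is at most $\bL(tu)+Ck$ for large $C_3$. Adding the three bounds proves the lemma.
\end{proof}

\subsection{The variational mean}

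\begin{proof}[Proof of Lemma \ref{l:mean}]
Let $Q$ be $Q^*$ or $Q^J$. Put $N=n/B$ and $\eps^2=k/N\le c$. Under \eqref{LN} we have $n\tau^2\le Ck$ and $V(B)\le Ck$. By \eqref{M} and Lemma \ref{l:geo}(a), with high probability
\begin{equation}\label{basic}
\mathcal M(Q)\le Ck,\qquad E_Q\min(1,d^2)\le C\eps^2.
\end{equation}
By \eqref{split} and Lemmas \ref{l:coer} and \ref{l:lip} with $t=B$, we also have $F(Q)-L_n(\theta_0)\ge\bL(\theta_0)-Ck$. Comparing with Lemma \ref{l:comp} gives
\begin{equation}\label{gap}
J(Q^J)\le Ck.
\end{equation}
Finally, $Ee^{l(yA)/2}\le1+Ee^{-|A|/2}\le1+C/B$, so $L_n(\theta_0)\le CN$ with high probability.

\textbf{Tails of $Q$ on small models.} Let $H(z)=z^2/(1+z)$ and $m=\lfloor c_3N/\log p\rfloor$, with $c_3$ small. For small $\eps$ we have $m\ge\max(s_0,4)$. We claim that
\begin{equation}\label{sparse}
E_Q\big[H(d)1\{|S_\theta|\le m\}\big]\le C\eps^2,\qquad Q(|S_\theta|>m/4)\le C\eps^2.
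\end{equation}
The second bound follows from \eqref{basic} and Markov's inequality.

For the first, let $I=\{i:|x_i^T\theta_0|\le1\}$. With high probability, $cN\le|I|\le CN$. Given $I$, the observations indexed by $I$ are i.i.d., and each label has conditional probability at least $\Psi(-1)$. By \eqref{small}, for every $h$ with $|h|_*=1$, the event $\{yx^Th\le-c_0/2\}$ has conditional probability at least $c$. As $h$ ranges over $2m$-sparse vectors, these events have at most $p^{2m}(n+1)^{2m}\le e^{Cc_3N}$ traces on $|I|$ points. Take $c_3$ small. By the Vapnik--Chervonenkis inequality (\cite{dgl}, Theorem 12.5), with high probability each of these events holds for at least $cN$ indices in $I$.

For $i\in I$ we have $l(y_ix_i^T\theta)\ge\{y_ix_i^T(\theta-\theta_0)\}_--1$. Hence $\Delta_n(\theta)\ge cNd-CN$ whenever $|S_\theta|\le m$. For such $\theta$,
\[
H(d)\le C\min(1,d^2)+C|\Delta_n(\theta)|/N,
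\]
and \eqref{sparse} follows from \eqref{basic}.

\textbf{Removing the restriction on the model size.} Large models can separate the data, so the likelihood does not control them. We use the product structure of $Q$ instead. The function $H$ is convex and increasing, $H(2z)\le4H(z)$, and $H(\sqrt{\cdot})$ is concave. Let $\theta'$ be an independent copy of $\theta\sim Q$, and put
\[
\zeta_j=|(\theta_j-\theta_j')e_j|_*,\qquad W^2=\sum_j\zeta_j^2,\qquad\Omega=\{|S_\theta|+|S_{\theta'}|\le m\}.
\]
Given the unordered pairs $\{\theta_j,\theta_j'\}$, both $W$ and $\Omega$ are fixed and $\theta-\theta'$ is a Rademacher sum. Its norm has second moment $W^2$ and, by the Khintchine--Kahane inequality in Hilbert space, mean at least $W/2$. Jensen's inequality and \eqref{sparse} give
\[
E[H(W)1_\Omega]\le4E[H(|\theta-\theta'|_*)1_\Omega]\le C\eps^2.
\]
In particular $P(W>1)\le C\eps^2$. The event
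\[
\Omega_j=\Big\{\textstyle\sum_{i\ne j}\zeta_i^2\le1,\ |S_\theta\setminus\{j\}|+|S_{\theta'}\setminus\{j\}|\le m-2\Big\}
\]
is contained in $\Omega$, is independent of $\zeta_j$, and has probability at least $1/2$. On it, $1+W\le2(1+\zeta_j)$. Therefore
\[
H(W)1_\Omega=\sum_j\frac{\zeta_j^2}{1+W}1_\Omega\ge\frac12\sum_jH(\zeta_j)1_{\Omega_j},
\]
and $\sum_jEH(\zeta_j)\le C\eps^2$. It follows that
\[
EH(|\theta-\theta'|_*)\le EH(W)\le\sum_jEH(\zeta_j)\le C\eps^2.
\]
Now multiply $H(d(\theta))\le2H(|\theta-\theta'|_*)+2H(d(\theta'))$ by $1\{|S_{\theta'}|\le m\}$ and take expectations. This gives the first of the following bounds, and the other two follow from it:
\begin{equation}\label{tails}
E_QH(d)\le C\eps^2,\qquad E_Qd\le C\eps,\qquad E_Q[d\,1\{d>1/2\}]\le C\eps^2.
\end{equation}

\textbf{The dilation identity.} The law $Q_t$ of $t\theta$ belongs to $\Q$ for all $t>0$. Up to a term free of $t$,
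\[
\KL(Q_t\|\Pi)=-E_Q|S_\theta|\log t+E_Q\sum_j\Lambda(t\theta_j).
\]
For $Q=Q^*$, differentiating $F(Q_t)$ at $t=1$ gives
\begin{equation}\label{virial}
E_QR_n(\theta)=E_Q|S_\theta|-E_Q\sum_j\nu(|\theta_j|).
\end{equation}
Since $|\theta_j|\le KB(1+d)$, condition \eqref{LN} gives $\sum_j\nu(|\theta_j|)\le C|S_\theta|\{\log p+\log(1+d)\}$. Under a product measure $E_Q|S_\theta|^2\le(E_Q|S_\theta|)^2+E_Q|S_\theta|$, and $\log^2(1+d)\le H(d)$. By Cauchy--Schwarz, \eqref{basic} and \eqref{tails},
\begin{equation}\label{Rbound}
|E_QR_n(\theta)|\le Ck.
\end{equation}

For $Q=Q^J$, the left side of \eqref{virial} has the extra term $\frac d{dt}J(Q_t)|_{t=1}$. The product formula for $\cosh$ gives
\[
G_0(v):=G(\sqrt v)=\log2+\sum_{i\ge1}\log(1+v/a_i),\qquad a_i=\pi^2(2i-1)^2.
\]
The extra term has the same form as $J$, with $G_1(v)=2vG_0'(v)$ in place of $G_0$. Now
\[
0\le-G_1''(v)=\sum_i\frac{4a_i}{(v+a_i)^3}\le-4G_0''(v),
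\]
so $G_1$ and $4G_0-G_1$ are both concave. By Jensen's inequality, the extra term lies in $[0,4J(Q)]$. By \eqref{gap}, the bound \eqref{Rbound} holds for $Q^J$ as well.

\textbf{The region $d>1/2$.} We have $|R_n|\le L_n+\Gamma_n$, where $\Gamma_n(\theta)=\sum_i|x_i^T\theta|e^{-|x_i^T\theta|}$. By \eqref{basic},
\[
E_Q[L_n1\{d>1/2\}]\le E_Q|\Delta_n|+L_n(\theta_0)Q(d>1/2)\le Ck.
\]
The summands of $\Gamma_n$ lie in $[0,1]$ and have mean at most $C/(1+\|\theta\|)$. By Lemma \ref{l:geo}(c), $Ee^{\Gamma_n}\le e^{Cn\rho^2}$ when $d>1/2$. Lemma \ref{l:dv} with $\psi=(\Gamma_n-Cn\rho^2)1\{d>1/2\}$ then yields
\begin{equation}\label{far}
E_Q[|R_n|\,1\{d>1/2\}]\le Ck.
\end{equation}

\textbf{The region $d\le1/2$.} Fix such a $\theta$. Let $\xi=rA+\|w\|U$ and $X_\theta=\phi(y(A+\xi))-\phi(yA)$. Put $\omega=e^{-(|A|-|U|)_+/4}$ if $yA>0$, and $\omega=1$ otherwise. Since $|\phi'(z)|+|\phi''(z)|\le Ce^{-z_+/2}$, \eqref{env} gives
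\[
|X_\theta|\le Cd(|A|+|U|)\omega,\qquad|X_\theta-y\phi'(yA)\xi|\le Cd^2(|A|+|U|)^2\omega.
\]
We have $P(yA<0\mid x)\le e^{-|A|}$, and $(|A|+|U|)\omega\le2|U|+C$ when $yA>0$. By \eqref{dens}, for small $c$,
\[
E\big[(|A|+|U|)^2\omega\,e^{c(|A|+|U|)\omega}\big]\le C/B.
\]
Using $e^z\le1+z+z^2e^{|z|}$, we get $\log Ee^{\pm c(X_\theta-EX_\theta)}\le Cd^2/B$. Apply Lemma \ref{l:dv} to
\[
\psi=\big[\pm c\{R_n(\theta)-R_n(\theta_0)-nEX_\theta\}-CNd^2\big]1\{d\le1/2\},
\]
and combine the result with \eqref{basic}, \eqref{Rbound} and \eqref{far}. This gives
\begin{equation}\label{near}
n\big|E_Q[(EX_\theta)1\{d\le1/2\}]\big|\le|R_n(\theta_0)|+Ck.
\end{equation}

Since $E[y\phi'(yA)\mid x]=A\Psi'(A)$,
\[
EX_\theta=r\,E[A^2\Psi'(A)]+\|w\|\,E[A\Psi'(A)U]+O(d^2/B).
\]
The first expectation does not depend on $\theta$ and is at least $c/B$. To bound the second, let $f$ be the density of $(A/B,U)$ and put $f_\pm(z)=\int v_\pm f(z,v)\,dv$. These two functions are log-concave by Pr\'ekopa's theorem. They are at most $C$ everywhere and at least $c$ on $[-c_0/2,c_0/2]$. Hence $|f_\pm(z)-f_\pm(0)|\le C|z|$ for all $z$. Put $f_1=f_+-f_-$. As $a\Psi'(a)$ is odd,
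\[
\big|E[A\Psi'(A)U]\big|=\frac1B\Big|\int a\Psi'(a)\{f_1(a/B)-f_1(0)\}\,da\Big|\le\frac C{B^2}.
\]

Substituting these estimates in \eqref{near} and using \eqref{tails}, we obtain
\[
|E_Qr|\le C\Big(\frac{|R_n(\theta_0)|+k}N+\frac\eps B\Big).
\]
The lemma follows because $\|\hat\theta-\theta_0\|\le B|E_Qr|+E_Q\|w\|$ and $E_Q\|w\|\le C\eps$.
\end{proof}

\end{document}
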